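# A Short Convergence Proof for ABR Flow Control using Two Timescale SPSA with Symmetric Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the convergence theorem of Bhatnagar, Fu and Marcus for two timescale simultaneous perturbation stochastic approximation (SPSA) in a finite buffer queue with exponential service and delayed feedback. For a small fixed perturbation size, the iterates almost surely end up in a prescribed neighborhood of the stationary set, provided that the reciprocals of the perturbations have mean zero. This proviso holds for every admissible symmetric distribution. It is absent from the original statement, and a counterexample shows that the statement is false without it. For the other admissible distributions, the conclusion is proved on paths that eventually keep clear of the boundary. The proof compares two Moreau envelopes of the cost. It uses no differential equation and does not require the local minima to be interior.

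**Key Words** Two timescale SPSA, rate based ABR flow control, Moreau envelope.

## 1 Introduction

An available bit rate (ABR) source adjusts its sending rate in response to delayed reports of congestion. Bhatnagar, Fu and Marcus [1] assign one rate to each of several ranges of queue lengths, and tune these rates with a two timescale version of Spall's SPSA [14]. Their main result, Theorem 2.1 of [1], asserts almost sure convergence to a neighborhood of the stationary points of the average cost. (The journal version is [2]; our comments refer to the report [1].) Their argument uses perturbation formulas for Markov chains, limits of occupation measures, the Kushner–Clark approximation by a projected ordinary differential equation (o.d.e.), and Hirsch's lemma on perturbed trajectories.

The algorithm has two awkward features: its iterates are projected, and its bias does not vanish. Both have been studied since. In [4], a complete proof of the o.d.e. approximation on a box is given for vanishing bias. In [6], the Moreau envelope is used as a Liapunov function for projected stochastic gradients. In [7], that idea is combined with an analysis of excursions to obtain almost sure convergence for unbiased estimates. Persistent bias is treated in [15] through chain recurrence and a quantitative Sard theorem, in [3], [11] through differential inclusions, and in [9] through input-to-state stability; see also [13]. The main theorems of [3], [11], [15] concern unprojected recursions. There is a further complication in [1]: the perturbed parameters are projected too, so near the boundary the bias need not even be small.

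In this paper, we handle all of these with a single one step inequality. It shows that a Moreau envelope of the cost is eventually almost constant along the iterates. We apply it to *two* envelopes. Their difference is then almost constant as well. Being small infinitely often, it is small at all late times. This finishes the proof, since the difference vanishes exactly on the stationary set. No interpolated trajectories, chain recurrence or excursion estimates are needed.

The one step inequality is that of Davis and Drusvyatskiy [6], adapted to a diagonally scaled gradient. Controlling oscillations through nearly critical values is an idea found in [15] and [3]. The difference of two envelopes is an analogue of the D-gap function for variational inequalities [10], [16]. We know of no earlier use of it as a substitute for the excursion argument.

Our hypotheses differ from those of [1] in two respects. We drop its Assumption (B), that all local minima are interior. For the global conclusion we require the reciprocals of the perturbations to have mean zero, as in [5]. This covers the symmetric distributions of [14], including the Bernoulli distribution used in the experiments of [1]. The statement in [1] asks only that the perturbations themselves have mean zero, and we show that it fails in that generality, even under Assumption (B).

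Section 2 sets out the model, the algorithm and the theorem. Section 3 contains the counterexample, which the proof of the theorem does not use. Section 4 concludes, and the proof is in the Appendix.

## 2 The Optimization Problem

We work with the model of [1]. A single server has i.i.d. exponential service times and a buffer of size $B$. It receives an uncontrolled Poisson stream modulated by a finite irreducible Markov process $X(t)$, and a controlled Poisson stream from the ABR source. Let $q_n$ and $X_n$ be the queue length and the modulating state at time $nT$. Partition $\{0,\dots,B\}$ into intervals $S_1,\dots,S_N$. Under the parameter $\theta=(\lambda_1,\dots,\lambda_N)^T$, the rate computed at time $nT$ is

$$\lambda_c(n)=\lambda_i\quad\text{if } q_n\in S_i. \tag{2.1}$$

This rate governs the ABR arrivals at the node during $[nT+D,(n+1)T+D)$, where the constant $D\ge0$ is the sum of the information and propagation delays. Given a cost function $h\ge 0$, the quantity to be minimized is

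$$J(\theta)=\lim_{n\to\infty}\frac1n\sum_{j=1}^n h(q_j),\qquad \theta\in C=\prod_{i=1}^N[\lambda_{i,\min},\lambda_{i,\max}],$$

where $0<\lambda_{i,\min}<\lambda_{i,\max}$. Let $\pi$ denote the Euclidean projection onto $C$.

Fix $\alpha\in(1/2,1)$. Let $a(j)=1/j$ and $b(j)=j^{-\alpha}$ for $j\ge1$, with $b(0)=1$. Time is divided into blocks $I_m=\{n_m+1,\dots,n_{m+1}\}$, where $n_0=1$ and $n_{m+1}$ is the least integer for which

$$\beta_m:=\sum_{j\in I_m}a(j)\ge b(m).$$

For $j\in I_m$ we have $a(j)\le 1/(m+2)\le b(m)$, so $b(m)\le\beta_m\le2b(m)$. Hence

$$\sum_m\beta_m=\infty,\qquad \sum_m\beta_m^2<\infty,\qquad \frac{a(j)}{\beta_m}\le m^{\alpha-1}\quad(j\in I_m,\ m\ge1). \tag{2.2}$$

Let $\theta(m)\in C$ be the $m$th iterate, and let $\mathcal F_m=\sigma(\theta(0),\dots,\theta(m))$. The following condition collects the requirements of [1] on the perturbations.

**Condition (A)** The vector $\Delta(m)=(\Delta_{m,1},\dots,\Delta_{m,N})^T$ is independent of $\mathcal F_m$, and its components are independent with mean zero. There are constants $R,\bar K$ such that $\|\Delta(m)\|\le R$ and $E[\Delta_{m,i}^{-2}]\le\bar K$ for all $m,i$.

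Fix $\delta>0$. During block $I_m$, two simulations with queue lengths $q_j^+$ and $q_j^-$ are run under the parameters $\theta^\pm(m)=\pi(\theta(m)\pm\delta\Delta(m))$. Algorithm (2.8) of [1] is then

$$\theta(m+1)=\pi\big(\theta(m)-\beta_mg_m\big),\qquad g_{m,i}=\sum_{j\in I_m}\frac{a(j)}{\beta_m}\,\frac{h(q_j^+)-h(q_j^-)}{2\delta\Delta_{m,i}}. \tag{2.3}$$

The stationary set and its $\eta$-neighborhood are

$$K=\{\theta\in C:\langle\nabla J(\theta),z-\theta\rangle\ge0\ \ \forall z\in C\},\qquad K^\eta=\{\theta\in C:\operatorname{dist}(\theta,K)\le\eta\}.$$

Thus $K$ is the set of critical points of the projected gradient descent o.d.e., as in [1]. (The formula for $K$ displayed there omits the minus sign of the o.d.e., which makes no difference at interior points.)

**Theorem 2.1** *Assume Condition (A). For every $\eta>0$ there is a $\bar\delta>0$ such that the following hold for each $\delta\in(0,\bar\delta]$.*

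*(i) If $E[1/\Delta_{m,i}]=0$ for all $m,i$, in particular if the perturbations are symmetric, then almost surely $\theta(m)\in K^\eta$ for all large $m$.*

*(ii) Without this hypothesis, the same conclusion holds almost surely on the event that $\operatorname{dist}(\theta(m),\partial C)\ge\delta R$ for all large $m$.*

**Remark** Part (ii) corresponds to the situation in which [1] computes the mean step (its Lemma A.5), where neither perturbed parameter needs projecting. Part (i) also allows the iterates and the minima to lie on the boundary. This case is relevant, since many of the optimal rates tabulated in [1] equal their lower bound.

## 3 A Counterexample for Asymmetric Perturbations

Near the boundary, an asymmetric perturbation mixes the components of the gradient. We show that this can trap the algorithm near a corner that is not stationary. The mean step is taken from Lemma A.2 of the Appendix.

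**Proposition 3.1** *There is an instance satisfying Condition (A) in which $K$ is a single interior point, so that Assumption (B) of [1] holds, and which has the following property. For every interior $\theta(0)$ and every sufficiently small $\delta$, with positive probability $\operatorname{dist}(\theta(m),K)>1$ for all large $m$.*

**Proof** *The queue.* Take $B=4$, $S_1=\{0,1\}$, $S_2=\{2,3,4\}$, $D=0$, service rate $1$ and a constant uncontrolled rate $1/4$. Let $(h(0),\dots,h(4))=(7,2,19,0,7)$, and drive the two simulations by independent noise. In the coordinates $(x,y)=(\lambda_1+1/4,\lambda_2+1/4)$, let $C=[1/2-\gamma,1/2+\gamma]\times[1,4]$.

If $P$ is the transition matrix of $\{q_n\}$, then $(P-I)/T$ extends smoothly to $T=0$. Its value there is the irreducible birth and death generator with stationary weights $1,x,x^2,x^2y,x^2y^2$. So, as $T\to0$, $J$ converges in $C^2$ on compact sets to

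$$J_0(x,y)=6+\frac{(2x-1)^2+x^2(y-3)^2}{1+x+x^2(1+y+y^2)}.$$

This function has a nondegenerate minimum at $(1/2,3)$, and

$$\nabla J_0(1/2,y)=\frac{y-3}{(y^2+y+7)^2}\,\big(20(y-3),\ 7y+17\big)^T.$$

Choose $\sigma\in(0,1/4)$ so that the Hessian of $J_0$ is positive definite when $|x-1/2|,|y-3|\le\sigma$. Take $\gamma$ small, and then $T$ small. On the part $|y-3|\le\sigma$ of $C$, $J$ is then strictly convex and has an interior critical point $\theta^*$. On the rest of $C$, $\partial J/\partial y$ has the sign of $y-3$. Hence $K=\{\theta^*\}$. At the corner $v=(1/2-\gamma,1)$, the gradient $\nabla J(v)$ is as close as we wish to $\frac{16}{81}(5,-3)^T$.

*The mean step.* Let the $\Delta_{m,i}$ be i.i.d., with values $1,\ \ell,\ -(3\ell+4)$ and probabilities $1/2,\ 3/8,\ 1/8$, where $\ell>1$. Condition (A) holds. Write $\theta(m)=v+\delta s(m)$. If $s(m)=s\in(1,\ell)^2$ and $\delta$ is small, the quantity $d_{m,k}$ of Lemma A.2 takes the respective values $1,\ (\ell+s_k)/2,\ -(3\ell+4+s_k)/2$. The matrix $W_m$ of that lemma is therefore

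$$W(s)=\begin{pmatrix}3/4+\rho s_1&\kappa(2+s_2)/8\\ \kappa(2+s_1)/8&3/4+\rho s_2\end{pmatrix},\qquad \rho=\frac3{16\ell}+\frac1{16(3\ell+4)},\quad \kappa=E[1/\Delta_{m,i}].$$

The linear part of the affine field $-W(s)(5,-3)^T$ has trace $-2\rho<0$ and determinant $15(\kappa^2/64-\rho^2)$. As $\ell\to\infty$, we have $\rho\to0$ and $\kappa\to1/2$, and the zero of the field tends to $(26/5,18)$. Fix $\ell$ so large that the determinant is positive and the zero lies in $(1,\ell)^2$.

Now fix $\gamma$ and $T$ small enough that the field $f(s)=-W(s)\nabla J(v)$ also has negative trace, positive determinant and a zero $s^*\in(1,\ell)^2$. Its eigenvalues have negative real parts. So there is a positive definite quadratic form $U$ in $s-s^*$ with $\langle\nabla U,f\rangle<0$ away from $s^*$. Scale $U$ so that $\{U\le2\}\subset(1,\ell)^2$.

*The trap.* Fix a small $\delta$, let $m$ be large, and suppose $U(s(m))\le2$. Since $g_m$ is bounded and $\beta_m\to0$, the projection in (2.3) is inactive. By Lemma A.2, $-E[g_m\mid\mathcal F_m]=f(s(m))+O(\delta)$. For small $\delta$, this vector has negative inner product with $\nabla U(s(m))$ whenever $1\le U(s(m))\le2$. The function $\Phi=(\max\{U-1,0\})^2$ has a locally Lipschitz gradient, so

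$$E[\Phi(s(m+1))\mid\mathcal F_m]\le\Phi(s(m))+c_\delta\beta_m^2$$

for a constant $c_\delta$. Stop the process at its first exit from $\{U\le2\}$, where $\Phi>1$. Given $U(s(m_0))<1$, the probability of an exit after time $m_0$ is then at most $c_\delta\sum_{m\ge m_0}\beta_m^2$. This is less than $1$ for large $m_0$.

It remains to reach the trap. Every finite sequence of queue observations and perturbation values has positive probability. Consider blocks in which each queue is observed always at $0$ or always at $3$. These produce any of the steps

$$0,\qquad \pm\frac{7\beta_m}{2\delta}(1,1)^T,\qquad \pm\frac{7\beta_m}{2\delta}(1,1/\ell)^T.$$

Join $\theta(0)$ to $v+\delta s^*$ by a polygonal path in the interior of $C$ using these two directions. Since $\beta_m\to0$ and $\sum\beta_m=\infty$, the iterate can wait until the steps are small, follow this path as closely as desired, and wait again. Thus $P(U(s(m_0))<1)>0$ for all large $m_0$. With positive probability, $\theta(m)$ therefore eventually stays within $O(\delta)$ of $v$, whereas $\|v-\theta^*\|>7/4$. $\square$

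## 4 Conclusions and Extensions

When the reciprocals of the perturbations have mean zero, the convergence theorem of [1] follows from one descent inequality applied to two envelopes, wherever the minima lie. Condition (A) alone is not sufficient. The queue enters the proof only through the boundedness of $h$ and Lemma A.1, so the argument applies to any simulation model with those properties. We have not addressed the question, raised in [1], of general service times.

## Appendix: Convergence Analysis

We use three classical results.

* *Doeblin's bound.* If all entries of the $k$th power of a finite stochastic matrix are at least $\epsilon_0>0$, then after $n$ steps the chain is within $(1-\epsilon_0)^{\lfloor n/k\rfloor}$ of its unique stationary distribution in total variation.
* *Martingale convergence* [8]. A series of martingale differences with summable variances converges a.s.
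* *Sard's theorem* [12]. The critical values of a $C^\infty$ real function on an open subset of $\mathbb R^d$ form a Lebesgue null set.

The first two lemmas compute the mean step of the algorithm.

**Lemma A.1** *$J$ is $C^\infty$ on $(0,\infty)^N$. There is a constant $c$, independent of $m$ and $\delta$, such that*

$$\sum_{j\in I_m}\Big|E[h(q_j^\pm)\mid\mathcal F_m,\Delta(m)]-J(\theta^\pm(m))\Big|\le c.$$

**Proof** Let $Q(\lambda)$ be the generator of the queue length and the modulating state when the ABR arrival rate is a constant $\lambda>0$. It is irreducible and affine in $\lambda$. Put $M=\lceil D/T\rceil$ and $\tau=D-(M-1)T\in(0,T]$. Given the past, $Z_n=(q_n,X_n)$ moves to $Z_{n+1}$ according to the matrix

$$e^{\tau Q(\lambda_c(n-M))}\,e^{(T-\tau)Q(\lambda_c(n-M+1))},$$

where the second factor is absent if $\tau=T$. All entries of this matrix are positive. For fixed $\theta$, the process $(Z_n,\dots,Z_{n-M})$ is therefore a finite Markov chain whose transition matrix $P_\theta$ is smooth in $\theta$, with $P_\theta^{M+1}$ entrywise positive. Its stationary distribution is the unique solution of a linear system with smooth coefficients, and so is smooth. By the ergodic theorem $J$ is the stationary mean of $h$, so $J$ is smooth too.

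From time $n_m+M+1$ to the end of block $I_m$, all rates in force were computed from $\theta^\pm(m)$, so the simulations follow $P_{\theta^\pm(m)}$. By compactness, the entries of $P_\theta^{M+1}$ are bounded away from zero on $C$. The first $M+1$ terms of the sum are each at most $\max h$, and Doeblin's bound dominates the others by a fixed geometric series. $\square$

From now on, $\delta$ is so small that every side of $C$ has length at least $2\delta R$.

**Lemma A.2** *Let $d_m=(\theta^+(m)-\theta^-(m))/(2\delta)$, and let $W_m$ be the matrix with entries $W_m(i,k)=E[d_{m,k}/\Delta_{m,i}\mid\mathcal F_m]$. There is a constant $c'$, independent of $\delta$, such that*

$$\big\|E[g_m\mid\mathcal F_m]-W_m\nabla J(\theta(m))\big\|\le c'\delta\qquad\text{whenever } m^{\alpha-1}\le\delta^2.$$

*The diagonal entries of $W_m$ lie in $[1/2,1]$. The other entries vanish if $E[1/\Delta_{m,i}]=0$ for all $i$, or if $\operatorname{dist}(\theta(m),\partial C)\ge\delta R$.*

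**Proof** Both $\theta^\pm(m)$ lie within $\delta R$ of $\theta(m)$. Lemma A.1, (2.2) and Taylor's formula give

$$E[g_{m,i}\mid\mathcal F_m,\Delta(m)]=\frac{J(\theta^+(m))-J(\theta^-(m))+O(m^{\alpha-1})}{2\delta\Delta_{m,i}}=\frac{\langle\nabla J(\theta(m)),d_m\rangle+O(\delta)}{\Delta_{m,i}},$$

with deterministic constants independent of $m$ and $\delta$. Averaging over $\Delta(m)$ and using $E|\Delta_{m,i}|^{-1}\le\bar K^{1/2}$ proves the estimate.

At least one of the two numbers $\theta_i(m)\pm\delta\Delta_{m,i}$ lies in $[\lambda_{i,\min},\lambda_{i,\max}]$, so $d_{m,i}/\Delta_{m,i}\in[1/2,1]$. For $k\ne i$, independence gives

$$W_m(i,k)=E[d_{m,k}\mid\mathcal F_m]\;E[1/\Delta_{m,i}].$$

In the first case listed, the second factor is zero. In the second case $d_{m,k}=\Delta_{m,k}$, so the first factor is zero. $\square$

Let $\Omega_0$ be the event that $W_m$ is diagonal for all large $m$. By Lemma A.2, both parts of Theorem 2.1 follow once its conclusion is proved almost surely on $\Omega_0$.

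We next introduce the envelopes. Let $L>0$ be a Lipschitz constant of $\nabla J$ on $C$. For $p\in\{2L,4L\}$ and $x\in C$, set

$$V_p(x)=\min_{y\in C}\big\{J(y)+p\|x-y\|^2\big\}.$$

As a minimum of uniformly Lipschitz functions, $V_p$ is Lipschitz on $C$. The expression in braces is strictly convex in $y$. Its minimizer $y_p(x)$ is thus unique, and hence continuous in $x$ by compactness. Put

$$r_p(x)=\|x-y_p(x)\|,\qquad \omega_p(\epsilon)=\text{the Lebesgue measure of } V_p(\{r_p\le\epsilon\}).$$

**Lemma A.3** *(a) $r_p(x)=0$ if and only if $x\in K$.*

*(b) If $W$ is diagonal with diagonal entries in $[1/2,1]$, then $\langle x-y_p(x),W\nabla J(x)\rangle\ge L\,r_p(x)^2$.*

*(c) $\omega_p(\epsilon)\to0$ as $\epsilon\downarrow0$.*

**Proof** By convexity, $y=y_p(x)$ is characterized by

$$\langle\nabla J(y)+2p(y-x),\,z-y\rangle\ge0\quad\text{for all }z\in C. \tag{A.1}$$

For $y=x$ this is the definition of $K$, which proves (a).

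Since $C$ is a box, we may take $z$ in (A.1) to be $y$ with its $i$th coordinate replaced by $x_i$. This gives $(x_i-y_i)\nabla_iJ(y)\ge2p(x_i-y_i)^2$. Multiplying by $W(i,i)$ and summing, we get $\langle x-y,W\nabla J(y)\rangle\ge p\|x-y\|^2$. Replacing $\nabla J(y)$ by $\nabla J(x)$ costs at most $L\|x-y\|^2$, and (b) follows because $p\ge2L$.

As $\epsilon\downarrow0$, the compact sets $V_p(\{r_p\le\epsilon\})$ decrease to $V_p(K)=J(K)$. Each point of $K$ is either a vertex of $C$ or a critical point of the restriction of $J$ to one of the finitely many relatively open faces of $C$, the interior included. By Sard's theorem $J(K)$ is null, which proves (c). $\square$

For a bounded real sequence, write $\operatorname{osc}=\limsup-\liminf$.

**Lemma A.4** *Let $\epsilon>0$ and $c'\delta\le L\epsilon$. Then, almost surely on $\Omega_0$,*

$$\liminf_m r_p(\theta(m))\le\epsilon\qquad\text{and}\qquad\operatorname{osc}V_p(\theta(m))\le\omega_p(\epsilon).$$

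**Proof** Write $v_m=V_p(\theta(m))$, $\rho_m=r_p(\theta(m))$ and $y=y_p(\theta(m))$. Projection onto $C$ does not increase the distance to $y$, so

$$v_{m+1}\le J(y)+p\|\theta(m)-\beta_mg_m-y\|^2=v_m-2p\beta_m\langle\theta(m)-y,g_m\rangle+p\beta_m^2\|g_m\|^2. \tag{A.2}$$

By (2.3) and Condition (A), $E[\|g_m\|^2\mid\mathcal F_m]\le A:=N\bar K(\max h)^2/(4\delta^2)$. Since $V_p$ is Lipschitz, the martingale differences $v_{m+1}-E[v_{m+1}\mid\mathcal F_m]$ have variances $O(\beta_m^2)$. Hence

$$u_m:=v_m+\sum_{k\ge m}\big(v_{k+1}-E[v_{k+1}\mid\mathcal F_k]+pA\beta_k^2\big)$$

is a.s. well defined, and $u_m-v_m\to0$. In particular $\{u_m\}$ is bounded. Take conditional expectations in (A.2) and apply Lemmas A.2 and A.3(b). On $\Omega_0$, for all large $m$,

$$u_{m+1}-u_m=E[v_{m+1}\mid\mathcal F_m]-v_m-pA\beta_m^2\le2pL\,\beta_m\,\rho_m(\epsilon-\rho_m). \tag{A.3}$$

If $\liminf\rho_m>\epsilon$, then (A.3) and $\sum\beta_m=\infty$ force $u_m\to-\infty$. This proves the first claim.

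Now let $\liminf u_m<t<\limsup u_m$. There are infinitely many $m$ with $u_m\le t<u_{m+1}$. For large such $m$, (A.3) gives $\rho_m<\epsilon$ and $0\le t-u_m\le2pL\epsilon^2\beta_m$. Along these indices, $v_m$ therefore tends to $t$ and lies in the compact set $V_p(\{r_p\le\epsilon\})$. That set thus contains the whole interval $(\liminf u_m,\limsup u_m)$, whose length is $\operatorname{osc}v_m$. $\square$

**Proof of Theorem 2.1** Let $G=V_{4L}-V_{2L}$. Using the minimizer for each envelope as a trial point for the other gives

$$2L\,r_{4L}^2\le G\le2L\,r_{2L}^2.$$

By Lemma A.3(a), the continuous function $G$ is positive outside $K$. By compactness there is a $\zeta>0$ with $\{G<\zeta\}\subset K^\eta$. Using Lemma A.3(c), choose $\epsilon>0$ such that

$$2L\epsilon^2+\omega_{2L}(\epsilon)+\omega_{4L}(\epsilon)<\zeta.$$

Choose $\bar\delta>0$ so that $c'\bar\delta\le L\epsilon$ and $2\bar\delta R$ is at most the shortest side of $C$. For $\delta\le\bar\delta$, Lemma A.4 shows that, almost surely on $\Omega_0$,

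$$\limsup_m G(\theta(m))=\liminf_m G(\theta(m))+\operatorname{osc}G(\theta(m))\le2L\epsilon^2+\omega_{2L}(\epsilon)+\omega_{4L}(\epsilon)<\zeta.$$

Hence $\theta(m)\in K^\eta$ for all large $m$. $\square$

## References

[1] S. Bhatnagar, M. C. Fu, and S. I. Marcus. Optimal multilevel feedback policies for ABR flow control using two timescale SPSA. Technical Report 99-18, Institute for Systems Research, University of Maryland, 1999.

[2] S. Bhatnagar, M. C. Fu, S. I. Marcus, and P. J. Fard. Optimal structured feedback policies for ABR flow control using two-timescale SPSA. *IEEE/ACM Trans. Network.*, 9(4):479–491, 2001.

[3] J. Bolte, T. Le, E. Moulines, and E. Pauwels. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517, 2024.

[4] M. Borowski and B. Miasojedow. Convergence of projected stochastic approximation algorithm. arXiv:2501.08256, 2025.

[5] H. F. Chen, T. E. Duncan, and B. Pasik-Duncan. A Kiefer–Wolfowitz algorithm with randomized differences. *IEEE Trans. Autom. Contr.*, 44(3):442–453, 1999.

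[6] D. Davis and D. Drusvyatskiy. Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions. arXiv:1802.02988, 2018.

[7] X. Li and A. Milzarek. A unified convergence theorem for stochastic optimization methods. arXiv:2206.03907, 2022.

[8] J. Neveu. *Discrete Parameter Martingales*. North Holland, Amsterdam, 1975.

[9] A. K. Paul, K. Shenoy, and A. D. Mahindrakar. Stochastic recursive inclusions under biased perturbations: an input-to-state stability perspective. arXiv:2601.11462, 2026.

[10] J.-M. Peng. Equivalence of variational inequality problems to unconstrained minimization. *Math. Programming*, 78:347–355, 1997.

[11] A. Ramaswamy and S. Bhatnagar. Analysis of gradient descent methods with non-diminishing, bounded errors. arXiv:1604.00151, 2016.

[12] A. Sard. The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.*, 48:883–890, 1942.

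[13] M. V. Solodov and S. K. Zavriev. Error stability properties of generalized gradient-type algorithms. *J. Optim. Theo. Appl.*, 98:663–680, 1998.

[14] J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Autom. Contr.*, 37(3):332–341, 1992.

[15] V. B. Tadić and A. Doucet. Asymptotic bias of stochastic gradient search. arXiv:1709.00291, 2017.

[16] N. Yamashita, K. Taji, and M. Fukushima. Unconstrained optimization reformulations of variational inequality problems. *J. Optim. Theo. Appl.*, 92:439–456, 1997.
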